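\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}

\title{Federated Learning over a Noisy Downlink:\\ The Optimal Convergence Rate and a $\log\log M$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning (FL) in which a parameter server reaches a new cohort of $M$ devices in each iteration through a Gaussian broadcast channel with signal-to-noise ratio $P$, while the uplink is error-free. Earlier work analyzes particular digital or analog downlink schemes. We determine the best that any scheme can do. For well-conditioned quadratic losses in high dimension $d$, the number of downlink channel uses needed to reach a small error $\epsilon\ge M^{-1/4}$ is, up to constant factors,
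\[
\frac{d\log(1/\epsilon)}{R}+\frac{d}{MP\epsilon^2},\qquad
R=\frac12\log(1+P)+\log\Big(e+\frac{\log M}{\log(e+1/P)}\Big).
\]
Averaging over devices therefore saves a factor of $M$ in power, but only a factor of $\log\log M$ in bandwidth. At fixed $P$, digital and uncoded broadcasting are both suboptimal by unbounded factors. The optimum is attained by signaling above capacity, with each device forming unbiased estimates of bits that it cannot decode. The converse covers all codes. It rests on a dimension-free approximation of the mean response of any receiver by a polynomial of low degree. We also prove a sharp threshold for a single model broadcast with $\beta$ channel uses per parameter. The least squared error of the average of the devices' estimates is $\Theta(1/M)$ for $\beta\ge1$, and $(\log M)^{-2\beta/(1-\beta)+o(1)}$ for $\beta<1$.
\end{abstract}

\section{Introduction}

In \textit{federated learning} (FL), a parameter server (PS) trains a model on data that stays at a population of devices \cite{McMahan,Kairouz}. Each global iteration has a downlink phase, in which the PS tells the devices where to compute, and an uplink phase, in which they return their results. At the wireless edge both phases consume power and bandwidth, and the large dimension of the model makes these resources the main constraint.

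For the uplink, the benefit of analog transmission is well understood \cite{Gastpar,AmiriGunduz}, and there are converses that hold for all codes \cite{Jha}. The downlink was examined by Amiri, G\"und\"uz, Kulkarni and Poor \cite{AGKP}. They compare a digital approach, in which all $M$ devices decode one quantized update, with an analog approach, in which each device receives its own noisy copy of the model. The analog approach performs far better in their experiments. Their convergence analysis postulates that the independent noises average out, so that the squared gradient error is inversely proportional to the product of $M$ and the transmit power \cite[Assumption~4]{AGKP}.

Later studies give power schedules that preserve the noiseless convergence rate \cite{WeiShen,Upadhyay}, combine analog transmission with coded synchronization \cite{ZhangMou}, and design differential or rateless downlink codes \cite{Hu,Qin}. These are guarantees for specific schemes, and they leave open how much a large number of devices can compensate for a poor downlink. At signal-to-noise ratio (SNR) $P$, one device receives at most $\frac12\log(1+P)$ nats per channel use. The devices together receive up to $\frac12\log(1+MP)$, but they cannot pool their signals. Each must act on its own signal before the PS combines the results.

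In this paper, we answer this question up to constant factors for high-dimensional quadratic losses in the cross-device setting. The optimal number of channel uses is the sum of two terms. The power term scales as $1/(MP)$, so the law postulated in \cite{AGKP} is attainable and no code improves on it. The bandwidth term is governed by a rate that grows as $\log\log M$ at fixed $P$. This rate exceeds the capacity of each link by an unbounded factor, yet its growth is exponentially slower than that of the pooled capacity. We further show that one real channel use per parameter, which is what the analog approach of \cite{AGKP} employs, is a sharp threshold. With any smaller bandwidth ratio, the error of the averaged model estimate decays only polylogarithmically in $M$, and we find the exact exponent.

The closest results concern noiseless links. Giving different devices differently compressed models is known to reduce the downlink cost for quadratic or similar losses \cite{MCM,MARINAP}. Our power term is the physical-layer counterpart of that effect. Limits on this kind of scaling are proved in \cite{MARINAP,Tyurin} for non-convex losses, zero-respecting algorithms and random sparsification. Bounds of order $d\log(1/\epsilon)$ on the total number of exchanged bits appear in \cite{TsitsiklisLuo,Korhonen}. Counting bits does not settle our problem, since the devices jointly receive order $\log M$ nats per channel use. Work on Gaussian source broadcast with bandwidth mismatch \cite{MittalPhamdo,Tian} measures the distortion of each receiver separately. Finally, the familiar $\log\log M$ gain of multiuser diversity \cite{Viswanath} comes from fading, whereas the gain here occurs on a channel without fading.

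Several of our tools are borrowed. Unbiased estimation of polynomials of a Gaussian mean is standard in statistics \cite{CaiLow,WuYang}. Forcing progress to alternate between two groups of devices follows \cite{ArjevaniShamir}, and conditioning a random matrix on adaptive queries follows \cite{Simchowitz}. Our covering bound combines Warren's theorem \cite{Warren} with an argument of Dudley \cite{Dudley}. The main new ingredient is Lemma~\ref{LemPoly}, which reduces an arbitrary receiver to a polynomial whose degree does not depend on the block length.

Section~\ref{SecModel} describes the system model, and Section~\ref{SecScheme} the proposed downlink approach. Section~\ref{SecConv} states the optimal convergence rate, and Section~\ref{SecBand} the bandwidth threshold. Section~\ref{SecConc} concludes. All proofs are in the Appendices.

\textit{Notation}: We write $[i]\triangleq\{1,\dots,i\}$ and $\iu$ for the imaginary unit. Logarithms are natural unless a base is shown. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector, $\|X\|_{L^2}\triangleq(\E\|X\|^2)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

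\section{System Model}\label{SecModel}

Each device holds a quadratic loss
\begin{align}\label{Loss}
f(\theta)=\tfrac12\theta^TH\theta-\langle a,\theta\rangle,\qquad I\preceq H\preceq\kappa I,\quad\|a\|\le1,\quad\theta\in\R^d.
\end{align}
The \textit{population} is an unknown distribution of such pairs $(H,a)$, with mean $(\bar H,\bar a)$. The PS seeks the minimizer $\theta^*=\bar H^{-1}\bar a$ of $F\triangleq\E f$. As usual in cross-device FL \cite{Kairouz}, each global iteration $t\in[T]$ involves a new cohort of $M$ devices, drawn independently from the population.

In iteration $t$, the PS chooses $x(t)\in\R^{n_t}$ with $\|x(t)\|^2\le n_tP$ as an arbitrary function of what it knows. Device $m$ receives
\begin{align}
y_m(t)=x(t)+z_m(t),\qquad m\in[M],
\end{align}
where the noise vectors are independent and standard Gaussian. A complex subchannel counts as two real channel uses. The device accesses its loss through at most $\tau$ exact gradient evaluations, at any points of its choice. These may depend on $y_m(t)$ and on its earlier evaluations. It then reports everything it has seen over an error-free uplink of unlimited rate. All parties share a random seed, and the schedule $(n_t)$ is fixed in advance. The downlink cost is $N\triangleq\sum_tn_t$.

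To cover digital schemes in which devices track the model, we also let the PS post $b_t$ error-free bits in iteration $t$, on a fixed schedule. These bits are visible to the current cohort and all later ones. We set $B\triangleq\sum_tb_t$, and call a protocol \textit{digital} if $N=0$.

After $T$ iterations the PS outputs $\hat\theta$. The protocol is \textit{$\epsilon$-accurate} if $\E\|\hat\theta-\theta^*\|^2\le\epsilon^2$ for every population.

\section{Interpolation Downlink Approach}\label{SecScheme}

The proposed approach transmits bits without asking any device to decode them. Each device forms unbiased estimates of the bits, and the aggregation at the PS removes the variance.

\subsection{Channel Code}

Let $A\ge2$ be a power of two, let $p\triangleq\min\{P,1\}$, and let $\alpha_0,\dots,\alpha_{A-1}$ be equally spaced from $-\sqrt p$ to $\sqrt p$. The PS sends $\log_2A$ bits in one channel use by transmitting the corresponding point $\alpha_i$. Each bit is a function $\chi(i)\in\{-1,1\}$ of the index. Let $q_\chi$ be the polynomial of degree less than $A$ with $q_\chi(\alpha_i)=\chi(i)$ for all $i$. For any real polynomial $q$, define the real polynomial
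\begin{align}\label{Hat}
\hat q(y)\triangleq\E\,q(y+\iu z'),\qquad z'\sim\mathcal N(0,1).
\end{align}
A device that receives $y$ estimates the bit by $\hat q_\chi(y)$.

\begin{lemma}\label{LemCode}
Let $z\sim\mathcal N(0,1)$. Then $\E\,\hat q(x+z)=q(x)$ for every polynomial $q$ and every $x\in\R$. Moreover, for all $\chi$ and $i$,
\begin{align}
\E\,\hat q_\chi(\alpha_i+z)^2\le V(A)\triangleq(90A/p)^{A-1}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppCode}.
\end{proof}

An average over $M$ devices tolerates a variance of $\sqrt M$. At fixed $P$, this permits $A$ of order $\log M/\log\log M$.

\subsection{Compression Technique}\label{SecComp}

We need a quantizer that is linear in its bits. Fix $L\ge1$ and $\ell\in\mathbb N$, and let $O$ be a fresh uniformly random orthogonal matrix drawn from the shared seed. Given $\|u\|\le1$, the PS clips each entry of $\sqrt d\,Ou/L$ to $[-1,1]$. It rounds the $i$-th result, with error at most $2^{-\ell}$, to $\xi_i=\sum_{l=1}^\ell2^{-l}\sigma_{i,l}$ with $\sigma_{i,l}\in\{-1,1\}$. The quantized vector is $\tilde u\triangleq LO^T\xi/\sqrt d$, and $\|\tilde u\|\le L$.

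The even moments of an entry $X$ of $\sqrt d\,Ou$ are at most those of a standard Gaussian. Hence $\E[X^2\mathbf 1\{|X|>L\}]\le e^{-L^2/4}\,\E[X^2e^{X^2/4}]\le3e^{-L^2/4}$, and
\begin{align}\label{Quant}
\|\tilde u-u\|_{L^2}\le L2^{-\ell}+2e^{-L^2/8}.
\end{align}
The PS sends the $\ell d$ bits with the above code, and repeats the transmission $\rho$ times. Device $m$ averages its $\rho$ estimates of each bit and substitutes them in the formula for $\tilde u$, which gives a vector $\hat u_m$. By Lemma~\ref{LemCode} and Minkowski's inequality, conditionally on $u$ and $O$,
\begin{align}\label{Unbiased}
\E\,\hat u_m=\tilde u,\qquad\E\|\hat u_m\|^2\le L^2\big(1+V(A)/\rho\big).
\end{align}

\subsection{Model Update}

The PS maintains a model $\theta(t)$ and an estimate $r(t)$ of $-\nabla F(\theta(t))$. It sets $\theta(0)=0$. In a preliminary iteration without downlink transmission, it obtains $r(0)$ as the cohort average of $-\nabla f_m(0)$. Steps $t=0,1,\dots$ then proceed as follows.

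\noindent\textbf{Downlink transmission.} The PS quantizes $u(t)=r(t)/\|r(t)\|$, taken to be $0$ if $r(t)=0$, and sends it with $\rho_t$ repetitions.

\noindent\textbf{Uplink transmission.} Device $m$ returns $\nabla f_m(\hat u_m(t))-\nabla f_m(0)=H_m\hat u_m(t)$, so $\tau=2$. The PS sets
\begin{align}\label{Update}
\theta(t+1)=\theta(t)+\frac{\|r(t)\|}{\kappa}\tilde u(t),\qquad
r(t+1)=r(t)-\frac{\|r(t)\|}{\kappa M}\sum_{m=1}^MH_m\hat u_m(t).
\end{align}

\section{Convergence Analysis}\label{SecConv}

\subsection{Preliminaries}

Define
\begin{align}
R(M,P)\triangleq\frac12\log(1+P)+\log\Big(e+\frac{\log M}{\log(e+1/P)}\Big).
\end{align}
Let $N^*(\epsilon)$ be the least $N$ among $\epsilon$-accurate protocols with $B=0$ and $\tau,T\le M^{10}$. The exponent $10$ is arbitrary. Some limit is necessary, since with $\tau>d$ the devices could upload their entire losses and no downlink would be needed.

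The converse uses one auxiliary receiver, which takes no part in the protocol. It observes
\begin{align}
\tilde y=x+\sqrt s\,\zeta,\qquad s\triangleq\min\{P,1\}/16,
\end{align}
where $\zeta$ is standard Gaussian and independent of everything else. This observation reveals only a limited amount about $x\in\R^n$. Indeed, $\|\tilde y\|^2/(P+s)\le\|x\|^2/P+\|\tilde y-x\|^2/s$. If $\|x\|^2\le nP$, the conditional density of $\tilde y$ therefore satisfies
\begin{align}\label{Density}
\mathrm{p}(\tilde y\,|\,x)\le\big(e(1+P/s)\big)^{n/2}\nu(\tilde y)\le\big(17e(1+P)\big)^{n/2}\nu(\tilde y),
\end{align}
where $\nu$ is the density of $\mathcal N(0,(P+s)I)$. Yet, given $\tilde y$, the mean response of any device is close to a polynomial of low degree in $x$.

\begin{lemma}\label{LemPoly}
Let $\phi$ be a measurable map of at most polynomial growth from $\R^n$ to a Euclidean space, and let $\Phi(x)\triangleq\E\,\phi(x+z)$ with $z$ standard Gaussian. For every $K\in\mathbb N$ there is a map $\Psi(x;\tilde y)$, which for each $\tilde y$ is a polynomial of degree at most $K$ in $x$, such that for every $x$ we have $\E\,\Psi(x;x+\sqrt s\,\zeta)=\Phi(x)$ and
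\begin{align}
\E\|\Psi(x;x+\sqrt s\,\zeta)-\Phi(x)\|^2\le(4s)^K\,\E\|\phi(x+z)-\Phi(x)\|^2.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppPoly}.
\end{proof}

Degree $O(\log M)$ thus suffices for any accuracy that is polynomial in $1/M$. The next lemma shows that a polynomial of degree $K$ carries only about $\log K$ nats per variable. Together, the two lemmas explain the double logarithm.

\begin{lemma}\label{LemNet}
Let $k,K\ge1$ and $0<\eta\le1$, and let $\Gamma$ be a polynomial map of degree at most $K$ from $\R^k$ to a Euclidean space. The set $\{\Gamma(w)/\|\Gamma(w)\|:\Gamma(w)\ne0\}$ contains an $\eta$-net of size at most $\big(C(K/\eta)\log(eK/\eta)\big)^k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{AppNet}.
\end{proof}

\subsection{Optimal Convergence Rate}

\begin{theorem}\label{ThmMain}
There are absolute constants $c,\epsilon_0>0$, and for each $\kappa\ge3$ constants $C_\kappa$ and $M_\kappa$, with the following property. For all $M\ge M_\kappa$, $P>0$ and $M^{-1/4}\le\epsilon\le\epsilon_0$, and all sufficiently large $d$,
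\begin{align}
c\left(\frac{\log(1/\epsilon)}{R(M,P)}+\frac1{MP\epsilon^2}\right)\le\frac{N^*(\epsilon)}d\le C_\kappa\left(\frac{\log(1/\epsilon)}{R(M,P)}+\frac1{MP\epsilon^2}\right).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppMain}.
\end{proof}

The lower bound follows from a non-asymptotic converse, which also allows error-free bits.

\begin{theorem}\label{ThmConverse}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\kappa\ge3$, $M,\tau,T\ge1$, $P>0$ and $0<\epsilon\le\epsilon_0$. Put $\Lambda\triangleq M\tau T/\epsilon$, and suppose that $d\ge\Lambda^{21}$. Then every $\epsilon$-accurate protocol satisfies
\begin{align}\label{ConvBand}
N\,R(\Lambda,P)+B\ge c\,d\log(1/\epsilon)\qquad\text{and}\qquad T\ge c\log(1/\epsilon).
\end{align}
If $B=0$, it also satisfies
\begin{align}\label{ConvPower}
N\ge c\,d/(MP\epsilon^2).
\end{align}
\end{theorem}
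\begin{proof}
See Appendix~\ref{AppConverse}.
\end{proof}

\begin{corollary}
Fix $\kappa$ and $\epsilon$ in Theorem~\ref{ThmMain}, and consider $\epsilon$-accurate protocols with $\tau,T\le M^{10}$. By \eqref{ConvBand}, a digital protocol whose bits are delivered at channel capacity takes $\Omega(d/\log(1+P))$ channel uses. This exceeds $N^*(\epsilon)$ by a factor of
\begin{align}
\Omega\Big(\min\Big\{M,\ \frac{R(M,P)}{\log(1+P)}\Big\}\Big),
\end{align}
which is $\Omega(M)$ for $P\le1/M$, and $\Omega(\log\log M)$ for fixed $P$. A protocol that broadcasts the model uncoded takes at least $d$ channel uses, so it too loses a factor of $\Omega(\log\log M)$ for fixed $P$.
\end{corollary}

\begin{remark}
Within the range of Theorem~\ref{ThmMain}, the least error after $N$ channel uses behaves as $\exp(-\Theta(NR/d))+\Theta(\sqrt{d/(MNP)})$. The constants are not optimized, and the $\log\log M$ gain is an asymptotic one. For system design the converse is the more useful half: adding devices can replace transmit power, but it can hardly replace bandwidth. Since the losses \eqref{Loss} are smooth and strongly convex, the converse also holds for that larger class.
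\end{remark}

\begin{remark}
Suppose that the symbols undergo independent and identically distributed fading, known only at the receivers, with $|h|\le h_1$ and $\Pr(|h|\ge h_0)>0$ for some $h_0>0$. A device can simulate this channel from an unfaded one with SNR $h_1^2P$. It can also discard the symbols with $|h|<h_0$, degrade the others to SNR $h_0^2P$, and divide its estimates by $\Pr(|h|\ge h_0)$. Theorem~\ref{ThmMain} therefore holds with constants that depend on the fading law. For Rayleigh fading, whose gains are unbounded, this argument gives only the upper bound.
\end{remark}

\section{Impact of the Downlink Bandwidth}\label{SecBand}

We now isolate the averaging effect in a single broadcast, where we can obtain an exact exponent. The PS maps a model $\theta$ with $\|\theta\|\le1$ to $x\in\R^n$, where $n=\lceil\beta d\rceil$ and $\|x\|^2\le nP$. Device $m$ forms an estimate $\phi_m(y_m)\in\R^d$, where $\phi_m$ is any measurable map of at most polynomial growth. Shared randomness is allowed. Define
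\begin{align}
D(\beta,M,P)\triangleq\limsup_{d\to\infty}\ \inf_{\text{codes}}\ \sup_{\|\theta\|\le1}\E\Big\|\theta-\frac1M\sum_{m=1}^M\phi_m(y_m)\Big\|^2.
\end{align}
When all Hessians equal $I$, this is the error of the averaged gradient, which is the quantity bounded in \cite[Assumption~4]{AGKP}.

\begin{theorem}\label{ThmBand}
Fix $P>0$ and $\beta>0$. If $\beta\ge1$, then
\begin{align}
\frac{(1+P)^{-\beta}}M\le D(\beta,M,P)\le\frac1{MP}.
\end{align}
If $\beta<1$, then as $M\to\infty$,
\begin{align}
\log\frac1{D(\beta,M,P)}=\frac{2\beta}{1-\beta}\log\log M+O(\log\log\log M).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppBand}.
\end{proof}

\begin{remark}
Devices that pooled their signals would attain $(1+MP)^{-\beta}$, which decays polynomially in $M$ for every $\beta$. Averaging attains this order at $\beta=1$. For any $\beta<1$, no code gives polynomial decay.
\end{remark}

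\section{Conclusions}\label{SecConc}

We have determined, up to constant factors, the number of downlink channel uses needed for cross-device FL with well-conditioned quadratic losses in high dimension. Independent receiver noise lets $M$ devices save a factor of $M$ in power and a factor of $\log\log M$ in bandwidth, and no code saves more. Three questions remain open. The converse uses a new cohort in each iteration, so it does not cover persistent devices that store their noisy signals while the PS adapts to them. Our bounds do not identify the dependence on $\kappa$. Finally, the matching upper bound is proved only for quadratic losses.

\appendices

\section{Proof of Theorem \ref{ThmMain}}\label{AppMain}

We have $\Lambda\le M^{22}$, and hence $R(\Lambda,P)\le5R(M,P)$. The lower bound thus follows from Theorem~\ref{ThmConverse}.

For the upper bound, choose $L$ and $\ell$, depending only on $\kappa$, so that the right side of \eqref{Quant} is at most $1/(4\kappa)$. Put $\lambda=1-1/(2\kappa)$, and let $T_0=O(\kappa\log(1/\epsilon))$ be the least integer with $\lambda^{T_0}\le\epsilon/2$. For $t<T_0$, set
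\[
\rho_t=\Big\lceil\frac{(32\kappa L)^2V(A)\lambda^t}{M\epsilon^2}\Big\rceil,\qquad
\delta_t=\frac{\epsilon\lambda^{-t/2}}{16\kappa}\le\frac1{4\kappa},
\]
and let $e(t)=\frac1M\sum_mH_m\hat u_m(t)-\bar H\tilde u(t)$. Given the past and $O$, the summands are independent with mean $\bar H\tilde u(t)$. By \eqref{Unbiased}, conditionally on the past,
\begin{align}\label{ErrBound}
\|e(t)\|_{L^2}\le\kappa L\sqrt{\frac{1+V(A)/\rho_t}M}\le\kappa\delta_t,
\end{align}
where we use that $L/\sqrt M\le\epsilon/(32\kappa)$ for $M\ge M_\kappa$. From \eqref{Update},
\[
r(t+1)=(I-\bar H/\kappa)r(t)-\frac{\|r(t)\|}\kappa\big(\bar H(\tilde u(t)-u(t))+e(t)\big).
\]
It follows that $\|r(t+1)\|_{L^2}\le\lambda\|r(t)\|_{L^2}$, and so $\|r(t)\|_{L^2}\le\lambda^t$. The vector $r(t)+\nabla F(\theta(t))$ has $L^2$ norm at most $M^{-1/2}$ at $t=0$, and step $t$ changes it by $-\|r(t)\|e(t)/\kappa$. Since $\|\theta-\theta^*\|\le\|\nabla F(\theta)\|$,
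\[
\|\theta(T_0)-\theta^*\|_{L^2}\le\lambda^{T_0}+M^{-1/2}+\sum_{t<T_0}\delta_t\lambda^t\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4.
\]
The protocol is therefore $\epsilon$-accurate. For large $d$, its cost is
\begin{align}\label{Cost}
N=\Big\lceil\frac{\ell d}{\log_2A}\Big\rceil\sum_{t<T_0}\rho_t\le\frac{C_\kappa d}{\log A}\Big(\log\frac1\epsilon+\frac{V(A)}{M\epsilon^2}\Big).
\end{align}

Let $A\ge2$ be the largest power of two with $V(A)\le\sqrt M$, or $A=2$ if there is none. In the first case $V(A)/(M\epsilon^2)\le1$. In the second case $P<1$ for large $M$, and $V(A)=180/P$. In both cases $V(2A)>\sqrt M$, which gives
\[
\frac{\log M}{\log(e+1/P)}\le4A\big(1+\log(180A)\big).
\]
Thus $\log A$ is at least a constant times the second term of $R(M,P)$. If that term is at least $R(M,P)/2$, then \eqref{Cost} is the claimed bound.

Otherwise $\frac12\log(1+P)\ge R(M,P)/2$. We then send the $\ell d$ bits of each step with an ordinary channel code at half the capacity. Its maximal error probability tends to zero as $d\to\infty$, and every decoded vector has norm at most $L$. Hence $\|e(t)\|_{L^2}\le\kappa L/\sqrt M+o(1)\le\kappa\delta_t$, as in \eqref{ErrBound}. The same analysis gives $\epsilon$-accuracy with $N\le C_\kappa d\log(1/\epsilon)/R(M,P)$. \hfill$\square$

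\section{Proof of Theorem \ref{ThmConverse}}\label{AppConverse}

Since $\Lambda\ge1/\epsilon_0$, taking $\epsilon_0$ small makes $\Lambda$ larger than any required absolute constant.

\subsection{A Hard Population}

A matrix $W$ from the Gaussian orthogonal ensemble (GOE) is a symmetric $d\times d$ matrix with density proportional to $\exp(-d\|W\|_F^2/4)$. It satisfies $\Pr(\|W\|>3)\le2e^{-d/4}$ \cite{DavidsonSzarek}.

Draw two GOE matrices $W_1,W_2$ and a uniform unit vector $v$, independently. Each device has a uniformly random type $g\in\{1,2\}$ and its own independent GOE matrix $W'$. Its Hessian is $2I+(W_g+W')/6$. It has $a=v$ if $g=1$, and $a=0$ if $g=2$. Thus $\bar H=2I+(W_1+W_2)/12$ and $\bar a=v/2$. On the event $\mathcal G=\{\|W_1\|,\|W_2\|\le3\}$,
\begin{align}\label{Basic}
\tfrac32I\preceq\bar H\preceq\tfrac52I,\qquad\tfrac15\le\langle v,\theta^*\rangle\le\|\theta^*\|\le1.
\end{align}
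On $\mathcal G$, conditioning every $W'$ on $\|W'\|\le3$ gives a population that satisfies \eqref{Loss} and has the same $F$. This conditioning changes the law of the run by at most $2MTe^{-d/4}$ in total variation. We work without it from now on. By Markov's inequality,
\begin{align}\label{Success}
\Pr\big(\mathcal G,\ \|\hat\theta-\theta^*\|\le2\epsilon\big)\ge0.7.
\end{align}

Let $\mathcal F_t$ be generated by $v$, the seed, all the types, and everything seen by the devices in iterations $1,\dots,t$. Let $\Pi_{m,t}$ be the orthogonal projector onto the span of the points queried by device $m$ in iteration $t$. Let $\Sigma_g(t)$ be the sum of these projectors over all type-$g$ devices in iterations $1,\dots,t$, and define
\[
\Delta_g(t)\triangleq\big\|(I+\Sigma_g(t))^{-1/2}\theta^*\big\|.
\]
This measures how much of $\theta^*$ the type-$g$ devices have yet to explore.

\begin{lemma}\label{LemMiss}
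There are absolute constants $c_1,c_2\in(0,1)$ and an event $\mathcal E\subset\mathcal G$, with $\Pr(\mathcal E)\ge1-(4T+8)e^{-d/4}$, such that the following holds. Fix $0\le t\le T$, a type $g$, and $k,K'\ge1$ with $k\log(2K')\le c_2d$. Let $\Gamma:\R^k\to\R^d$ be a polynomial map of degree at most $K'$, whose coefficients are determined by $\mathcal F_t$, $W_{3-g}$, and randomness independent of the run. Then
\[
\Pr\Big(\mathcal E,\ \inf_w\|\theta^*-\Gamma(w)\|<c_1\Delta_g(t)\Big)\le e^{-d/2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{AppMiss}.
\end{proof}

Apply Lemma~\ref{LemMiss} to the constant map $\hat\theta$. By \eqref{Success}, with probability at least $0.6$, the event $\mathcal E$ holds and
\begin{align}\label{Final}
\Delta_g(T)\le2\epsilon/c_1,\qquad g=1,2.
\end{align}

\subsection{The Power Bound}

Let $B=0$. For a fixed projector $\Pi$ of rank at most $\tau$, the moments of $d\|\Pi v\|^2$ are at most those of a chi-square variable with $\tau$ degrees of freedom. Hence $\E\exp(d\|\Pi v\|^2/4)\le2^{\tau/2}$.

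Consider a type-2 device in iteration $t$, and condition on the types, the seed and its loss. These are independent of $v$. Its projector is then a function of $y_m(t)$, whose mutual information with $v$ is at most $n_tP/2$. The Donsker--Varadhan inequality gives
\[
\tfrac d4\,\E\|\Pi_{m,t}v\|^2\le\tfrac12(n_tP+\tau).
\]
Summing, we obtain $\E\,v^T\Sigma_2(T)v\le2MNP/d+1$. With probability at least $3/4$, we thus have $v^T(I+\Sigma_2(T))v\le8MNP/d+5$. This event intersects the one on which \eqref{Final} holds. On the intersection, \eqref{Basic} and the Cauchy--Schwarz inequality yield
\[
\tfrac1{25}\le\Delta_2(T)^2\,v^T(I+\Sigma_2(T))v\le\frac{4\epsilon^2}{c_1^2}\Big(\frac{8MNP}d+5\Big).
\]
For small $\epsilon_0$, this proves \eqref{ConvPower}.

\subsection{The Bandwidth Bound}

Give iteration $t$ the cost $n_tR(\Lambda,P)+b_t$, and let $c_0$ be a small absolute constant. Divide the iterations greedily into epochs $(t_{j-1},t_j]$, $j\in[J]$, with $t_0=0$ and $t_J=T$. An epoch consists of a first iteration of any cost, followed by as many iterations as possible with total cost at most $c_0d$. For $j<J$, these later iterations and the first iteration of the next epoch together cost more than $c_0d$. Therefore
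\begin{align}\label{Epochs}
J\le\min\Big\{T,\ 1+\frac{NR(\Lambda,P)+B}{c_0d}\Big\}.
\end{align}
We claim that, outside an event of probability $O(1/\Lambda)$,
\begin{align}\label{Step}
c_1\Delta_{3-g}(t_{j-1})\le3\Delta_g(t_j)+\epsilon\qquad\text{for all $j$ and $g$}.
\end{align}
Fix $g$. In the following four steps, all sums over devices are restricted to type $g$.

\textit{Step 1: Removing the unpredictable part of the queries.} Let $\phi_t(y)$ be the sum, over the devices of iteration $t$, of the projector that each would produce on receiving $y$, averaged over its own matrix $W'$. The map $\phi_t$ is determined by $\mathcal F_0$, $W_g$ and the bits posted so far, and $\|\phi_t(y)\|_F\le M\sqrt\tau$. Given $\mathcal F_{t-1}$, $W_1$ and $W_2$, the projectors of iteration $t$ are independent, and their sum has mean
\[
\Phi_t\triangleq\E_z\,\phi_t(x(t)+z).
\]
Let $E_t$ be the spectral projector of $\Phi_t$ for the eigenvalues at most $\Lambda^{-4}$. Take two distinct devices $(m,t)$ and $(m',t')$ with $t'\le t$. Condition also on $\Pi_{m',t'}$. The conditional mean of $\Pi_{m,t}$ is at most $\Phi_t$ in the semidefinite order, so
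\[
\E\|\Pi_{m,t}E_tE_{t'}\Pi_{m',t'}\|_F^2\le\tau\Lambda^{-4}.
\]
With probability at least $1-\Lambda^{-2}$, the sum of these squared norms over all ordered pairs is at most $1$. On that event, expanding the square and applying the Cauchy--Schwarz inequality gives
\begin{align}\label{Orth}
\Big\|\sum E_t\Pi_{m,t}u\Big\|^2\le2\sum\|\Pi_{m,t}u\|^2,
\end{align}
simultaneously for all $u\in\R^d$ and all sets of devices over which the sums run.

For epoch $j$, put $u=(I+\Sigma_g(t_j))^{-1}\theta^*$. Then
\[
\theta^*=u+\Sigma_g(t_{j-1})u+\sum_{t\in(t_{j-1},t_j]}\sum_m\Pi_{m,t}u,\qquad
\Delta_g(t_j)^2=\|u\|^2+\sum_{t\le t_j}\sum_m\|\Pi_{m,t}u\|^2.
\]
For each $t$ in the epoch, we can write $(I-E_t)\sum_m\Pi_{m,t}u=\Phi_tw_t$, where on $\mathcal G$ we have $\|w_t\|\le M\Lambda^4\|u\|\le\Lambda^5$. By \eqref{Orth},
\begin{align}\label{Near}
\Big\|\theta^*-\Sigma_g(t_{j-1})u-\sum_{t\in(t_{j-1},t_j]}\Phi_tw_t\Big\|\le(1+\sqrt2)\Delta_g(t_j).
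\end{align}

\textit{Step 2: Passing to polynomials.} Let $K=\lceil18\log\Lambda/\log(1/(4s))\rceil$. If $t$ is the first iteration of an epoch, put $\Psi_t=\Phi_t$. Otherwise, draw an auxiliary observation $\tilde y(t)$ of $x(t)$, apply Lemma~\ref{LemPoly} to $\phi_t$, and write $\Psi_t$ for the value $\Psi_t(x(t);\tilde y(t))$. Then
\[
\E\sum_{t\le T}\|\Psi_t-\Phi_t\|_F\le TM\sqrt\tau\,\Lambda^{-9}\le\Lambda^{-8}.
\]
With probability at least $1-1/\Lambda$, this sum is at most $\Lambda^{-7}$. In that case $\sum_t\|\Psi_t\|_F\le2\Lambda$, and replacing $\Phi_t$ by $\Psi_t$ in \eqref{Near} adds at most $\Lambda^{-2}$.

\textit{Step 3: Reducing the number of variables.} Let $\Omega$ be an independent $d\times k_0$ matrix with independent $\mathcal N(0,1/k_0)$ entries, where $k_0=\lceil\Lambda^{18}\rceil$. For a fixed matrix $X$ and vector $w$,
\[
\E\|X(\Omega\Omega^T-I)w\|^2=\frac{\|X\|_F^2\|w\|^2+\|Xw\|^2}{k_0}\le\frac{2\|X\|_F^2\|w\|^2}{k_0}.
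\]
On the preceding events, the conditional mean of $\sum_{t\le T}\|\Psi_t(\Omega\Omega^T-I)w_t\|$ is thus at most $3\Lambda^{-3}$. Except with probability $3/\Lambda$, this sum is at most $\Lambda^{-2}$.

Let the columns of $U$ form a basis of the range of $\Sigma_g(t_{j-1})$, padded with zeros to $M\tau T$ columns. Define
\[
\Gamma\big(\gamma_0,(\gamma_t),(x_t)\big)\triangleq U\gamma_0+\Phi_{t_{j-1}+1}\Omega\gamma_{t_{j-1}+1}+\sum_{t=t_{j-1}+2}^{t_j}\Psi_t(x_t;\tilde y(t))\,\Omega\gamma_t,
\]
where $\gamma_0$, $\gamma_t\in\R^{k_0}$ and $x_t\in\R^{n_t}$ are free variables. Take $x_t=x(t)$ and $\gamma_t=\Omega^Tw_t$, and choose $\gamma_0$ with $U\gamma_0=\Sigma_g(t_{j-1})u$. Since $2\Lambda^{-2}\le\epsilon$, we obtain
\begin{align}\label{Upper}
\inf\|\theta^*-\Gamma\|\le3\Delta_g(t_j)+\epsilon.
\end{align}

\textit{Step 4: Applying Lemma~\ref{LemMiss}.} Let $N_j$ and $B_j$ count the channel uses and bits of the epoch after its first iteration. The map $\Gamma$ has degree at most $K+1$ in $k\le N_j+\Lambda^{20}$ variables. Because $1/(4s)\ge e+1/P$, we have $\log(2K+2)\le5R(\Lambda,P)$. We also have $\log(2K+2)=O(\log\log\Lambda)$. For small $c_0$ and large $\Lambda$,
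\[
k\log(2K+2)\le5c_0d+O(\Lambda^{20}\log\log\Lambda)\le c_2d.
\]
The coefficients of $\Gamma$ are determined by $\mathcal F_{t_{j-1}}$, $W_g$, $\Omega$, the $B_j$ bits, and the auxiliary observations of the epoch. Here we use that the transmissions of the first iteration are determined by $\mathcal F_{t_{j-1}}$.

For each fixed value of the bits and the auxiliary observations, Lemma~\ref{LemMiss} applies with type $3-g$ at time $t_{j-1}$. Given the entire run, the density of the auxiliary observations obeys \eqref{Density} with $n=N_j$. Summing over the values of the bits and integrating against $\nu$ gives
\[
\Pr\big(\mathcal E,\ \inf\|\theta^*-\Gamma\|<c_1\Delta_{3-g}(t_{j-1})\big)\le2^{B_j}\big(17e(1+P)\big)^{N_j/2}e^{-d/2}\le e^{2c_0d-d/2}\le e^{-d/4}.
\]
Together with \eqref{Upper} and a union bound over $j$ and $g$, this proves \eqref{Step}.

To finish, let $\Delta(t)=\max_g\Delta_g(t)$. With positive probability, \eqref{Basic}, \eqref{Final} and \eqref{Step} all hold. Then $\Delta(t_{j-1})+\epsilon\le(3/c_1)(\Delta(t_j)+\epsilon)$ for each $j$, and so
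\[
\tfrac15\le\Delta(0)\le(3/c_1)^{J+1}\epsilon.
\]
For small $\epsilon_0$, this gives $J-1\ge c\log(1/\epsilon)$. Now \eqref{ConvBand} follows from \eqref{Epochs}. \hfill$\square$

\section{Proof of Theorem \ref{ThmBand}}\label{AppBand}

In this appendix, constants may depend on $P$ and $\beta$. For a fixed seed, let $\phi=\frac1M\sum_m\phi_m$ and $\Phi(x)=\E\,\phi(x+z)$. By the independence of the noises and convexity,
\begin{align}\label{BiasVar}
\E\Big\|\theta-\frac1M\sum_m\phi_m(y_m)\Big\|^2\ge\|\theta-\Phi(x)\|^2+\frac1M\E\|\phi(x+z)-\Phi(x)\|^2.
\end{align}

\textit{The case $\beta\ge1$.} Sending $\sqrt{dP}\,\theta$ uncoded gives the error $1/(MP)$. Conversely, by \eqref{BiasVar}, a single receiver that uses $\phi$ has at most $M$ times the error of the code. Shannon's converse, applied to the source $\mathcal N(0,(1-\delta)I/d)$ with $d\to\infty$ and then $\delta\to0$, bounds the error of a single receiver below by $(1+P)^{-\beta}$.

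\textit{Converse for $\beta<1$.} Consider a code with error at most $D$, where $0<D<1/4$. Let $\theta$ be uniform on the unit sphere, and fix a seed for which the average error is at most $D$. Apply Lemma~\ref{LemPoly} to $\phi$ with $K=\lceil\log_4M\rceil$, so that $(4s)^K\le1/M$. By \eqref{BiasVar}, $\E\|\theta-\Psi(x;\tilde y)\|^2\le D$. With $\eta=2\sqrt D$, the vector $\theta$ is therefore within $\eta$ of the image of $\Psi(\cdot\,;\tilde y)$ with probability at least $3/4$.

For a fixed $\tilde y$, every such unit vector is within $3\eta$ of the net given by Lemma~\ref{LemNet}. A spherical cap of radius $3\eta$ has measure at most $(C\eta)^{d-1}$. Using \eqref{Density}, we obtain
\[
\frac34\le\big(17e(1+P)\big)^{n/2}\Big(\frac{CK}\eta\log\frac{eK}\eta\Big)^n(C\eta)^{d-1}.
\]
Take $d$-th roots and let $d\to\infty$. Every limit point $\eta$ is positive and satisfies
\[
1\le C\eta^{1-\beta}\big(K\log(eK/\eta)\big)^\beta.
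\]
For large $K$, this is impossible if $\eta\le K^{-2/(1-\beta)}$. Hence $\log(eK/\eta)=O(\log K)$, and $\eta\ge c(K\log K)^{-\beta/(1-\beta)}$. This is the required lower bound on $D(\beta,M,P)$.

\textit{Achievability for $\beta<1$.} We add a small analog value to each constellation point. Use the constellation of Section~\ref{SecScheme} for power $P/4$, where $A$ is the largest power of two not exceeding $\log M/(10\log\log M)$. Put $\delta=M^{-1/4}$. To send an index $i$ and a value $\xi\in[-1,1]$, transmit $\alpha_i+\delta\xi$. This meets the power constraint for large $M$.

Let $l_i$ be the Lagrange basis polynomials of the constellation, and put $q_\circ(w)=\sum_i(w-\alpha_i)l_i(w)^2$. Then $q_\circ(\alpha_i)=0$ and $q_\circ'(\alpha_i)=1$ for all $i$. By \eqref{Lagrange} below, $q_\circ$ and every $q_\chi$ have modulus at most $(C(|w|+1))^{2A}$ on the complex plane. Cauchy's estimates and Taylor's theorem give
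\[
|q_\chi(\alpha_i+\delta\xi)-\chi(i)|\le C^A\delta,\qquad|q_\circ(\alpha_i+\delta\xi)/\delta-\xi|\le C^A\delta.
\]
The devices use the estimators $\hat q_\chi$ and $\hat q_\circ/\delta$. By the moment calculation in Appendix~\ref{AppCode}, their second moments are at most $\delta^{-2}(CA)^{2A}\le M^{7/10}$. Since $C^A=M^{o(1)}$, the average over the devices recovers each bit and each analog value with squared error at most $M^{-1/4}$.

Rotate and clip $\theta$ as in Section~\ref{SecComp}, with $L=\log\log M$. Send $n$ of the clipped entries as the analog values. Quantize each of the other $d-n$ entries to $\ell=\lfloor n\log_2A/(d-n)\rfloor$ bits, and send these bits as the indices. By \eqref{Quant} and Minkowski's inequality,
\[
\sqrt{D(\beta,M,P)}\le2e^{-L^2/8}+2LA^{-\beta/(1-\beta)}+LM^{-1/8}\le(\log M)^{-\beta/(1-\beta)}(\log\log M)^{O(1)}.
\]
This completes the proof. \hfill$\square$

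\section{Proof of Lemma \ref{LemCode}}\label{AppCode}

The law of $z+\iu z'$ is invariant under rotations of the complex plane. Hence $\E(z+\iu z')^j=0$ for all $j\ge1$, which gives $\E\,\hat q(x+z)=q(x)$.

Let $k=A-1$. The spacing of the constellation is $2\sqrt p/k$, so $\prod_{i'\ne i}|\alpha_i-\alpha_{i'}|=(2\sqrt p/k)^k\,i!\,(k-i)!$. For complex $w$, the Lagrange basis polynomials thus satisfy
\begin{align}\label{Lagrange}
\sum_{i=0}^k|l_i(w)|\le\frac{2^k}{k!}\Big(\frac{k(|w|+1)}{2\sqrt p}\Big)^k\le\Big(\frac{e(|w|+1)}{\sqrt p}\Big)^k.
\end{align}
This also bounds $|q_\chi(w)|$. We have $\E|z+\iu z'|^{2k}=2^kk!\le(2k)^k$. By the inequalities of Jensen and Minkowski,
\[
\E\,\hat q_\chi(\alpha_i+z)^2\le\Big(\frac{e^2}p\Big)^k\E\big(2+|z+\iu z'|\big)^{2k}\le\Big(\frac{e^2(2+\sqrt{2k})^2}p\Big)^k\le\Big(\frac{90k}p\Big)^k,
\]
which is at most $V(A)$. \hfill$\square$

\section{Proof of Lemma \ref{LemPoly}}\label{AppPoly}

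Let $\psi(\tilde y)=\E\,\phi(\tilde y+\sqrt{1-s}\,z)$. This map is smooth, its derivatives have polynomial growth, and it does not depend on $x$. Consider the differential operator, acting on the variable $\tilde y$,
\[
\mathcal L_x\triangleq\sum_{i=1}^n\Big((\tilde y_i-x_i)\frac\partial{\partial\tilde y_i}-s\frac{\partial^2}{\partial\tilde y_i^2}\Big),
\]
and define
\[
\Psi(x;\cdot)\triangleq\prod_{j=1}^K\Big(1-\frac{\mathcal L_x}j\Big)\psi.
\]
The coefficients of $\mathcal L_x$ are affine in $x$. For each $\tilde y$, the value $\Psi(x;\tilde y)$ is therefore a polynomial of degree at most $K$ in $x$.

Now fix $x$, and let $\phi(x+z)=\sum_{k\ge0}\phi^{(k)}(z)$ be the orthogonal decomposition by Hermite degree, so that $\phi^{(0)}=\Phi(x)$. By Mehler's formula,
\[
\psi(x+\sqrt s\,\zeta)=\sum_{k\ge0}s^{k/2}\phi^{(k)}(\zeta).
\]
In the variable $\zeta=(\tilde y-x)/\sqrt s$, the operator $\mathcal L_x$ equals $\sum_i(\zeta_i\partial_i-\partial_i^2)$. This is the Ornstein--Uhlenbeck number operator. By Gaussian integration by parts, it multiplies the component of degree $k$ by $k$. The product $\prod_{j\le K}(1-k/j)$ equals $1$ for $k=0$, vanishes for $1\le k\le K$, and equals $(-1)^K\binom{k-1}K$ for $k>K$. Hence
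\[
\Psi(x;x+\sqrt s\,\zeta)-\Phi(x)=(-1)^K\sum_{k>K}\binom{k-1}Ks^{k/2}\phi^{(k)}(\zeta).
\]
The right side has mean zero. Since $\binom{k-1}K\le2^k$ and $4s\le1$, its second moment is at most
\[
(4s)^K\sum_{k\ge1}\E\|\phi^{(k)}(\zeta)\|^2=(4s)^K\,\E\|\phi(x+z)-\Phi(x)\|^2,
\]
as claimed. \hfill$\square$

\section{Proof of Lemma \ref{LemNet}}\label{AppNet}

Warren's theorem \cite{Warren} states that $Q\ge k$ real polynomials of degree at most $K$ in $k$ variables realize at most $(4eKQ/k)^k$ sign vectors in $\{-1,1\}^Q$.

Take a maximal $\eta$-separated subset of the given set. It is an $\eta$-net. Write its size as $e^{kh}$, where we may assume that $h\ge1$. A uniformly random hyperplane through the origin strictly separates two given points of the subset with probability at least $\eta/\pi$. By a union bound over pairs, some choice of $Q=\lceil2\pi kh/\eta\rceil\le8kh/\eta$ hyperplanes avoids all the points and separates every pair.

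Each hyperplane, composed with $\Gamma$, defines a polynomial of degree at most $K$. Warren's theorem gives $e^h\le\omega h$ with $\omega=32eK/\eta$. Since $h\le e^{h/2}$, we get $h\le2\log\omega$, and hence $e^h\le2\omega\log\omega$. \hfill$\square$

\section{Proof of Lemma \ref{LemMiss}}\label{AppMiss}

Every gradient evaluation is a linear measurement of the Gaussian matrices, chosen as a function of earlier measurements and independent randomness. Given $\mathcal F_t$, the matrices therefore have the Gaussian conditional law that they would have if the measurements had been fixed in advance. In particular, $W_1$ and $W_2$ are conditionally independent.

A type-$g$ device with projector $\Pi$ reveals $(W_g+W')\Pi$. Equivalently, it reveals the image of $W_g+W'$ under the orthogonal projection $X\mapsto X-(I-\Pi)X(I-\Pi)$. The image of a symmetric matrix $X$ has squared norm $2\|X\Pi\|_F^2-\|\Pi X\Pi\|_F^2$. Write $\Sigma=\Sigma_g(t)$. After the matrices $W'$ are integrated out, $X=W_g-\E[W_g\,|\,\mathcal F_t]$ has a conditional density proportional to
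\[
\exp\Big(-\frac d4\Big[\|X\|_F^2+2\operatorname{tr}(X\Sigma X)-\sum_\Pi\|\Pi X\Pi\|_F^2\Big]\Big),
\]
where the sum is over the type-$g$ devices up to iteration $t$.

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. The last sum involves only entries whose two indices both belong to the range of $\Sigma$. If $i$ belongs to the kernel and $j$ to the range, the entries $X_{ij}$ are thus independent with variances $1/(d(1+\lambda_j))$. The block on the kernel is independent of them and retains its prior law. Let $\Pi_0$ be the projector onto the kernel, whose dimension is $d'\ge d-M\tau T\ge d/2$. Given $\mathcal F_t$ and $W_{3-g}$, the matrix
\[
G\triangleq\Pi_0X(I+\Sigma)^{1/2}
\]
is then distributed as $\Pi_0W$ for a GOE matrix $W$. Let $\mathcal E$ be the event that $\mathcal G$ holds and that $\|G\|\le3$ for all $t$ and $g$. Its probability is as stated.

Condition on $\mathcal F_t$, $W_{3-g}$ and the independent randomness, so that $\Gamma$ is fixed. For $\theta\in\R^d$,
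\[
12\,\Pi_0\nabla F(\theta)=G\omega_1(\theta)+\omega_2(\theta),\qquad\omega_1(\theta)=(I+\Sigma)^{-1/2}\theta,
\]
where $\omega_2$ is a fixed affine map into the kernel. Put $\omega=(\omega_1,\omega_2)$. Apply Lemma~\ref{LemNet} to $\omega\circ\Gamma$ with $\eta=1/800$. For small $c_2$, the net has at most $e^{d/2}$ points.

Consider a point $(\omega_1,\omega_2)$ of the net, which is a unit vector. If $\|\omega_1\|\le1/4$, then $\|G\omega_1+\omega_2\|\ge1/5$ on $\mathcal E$. Otherwise, $G\omega_1$ is Gaussian on the kernel with covariance at least $I/(16d)$. Multiplying the maximal density by the volume of a ball gives
\[
\Pr\big(\|G\omega_1+\omega_2\|\le\tfrac1{100}\big)\le(32e\cdot10^{-4})^{d'/2}\le e^{-d}.
\]
On $\mathcal E$, and outside an event of probability $e^{-d/2}$, every net point therefore has $\|G\omega_1+\omega_2\|\ge1/100$.

On $\mathcal E$, the operator $[G\ \ I]$ has norm at most $4$. The bound thus extends, with constant $1/200$, from the net to the whole normalized image. By \eqref{Basic}, every $\theta$ in the image of $\Gamma$ satisfies
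\[
30\|\theta-\theta^*\|\ge12\|\Pi_0\nabla F(\theta)\|\ge\frac{\|\omega_1(\theta)\|}{200}\ge\frac{\Delta_g(t)-\|\theta-\theta^*\|}{200}.
\]
The lemma follows with $c_1=1/6001$. \hfill$\square$

\end{document}
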